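# Maximizing quasiconvex functions in Fréchet spaces: reduction to extreme points and rays, and a converse to Klee's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K=L+M$ be a closed convex set in a Fréchet space, where $L$ is a closed subspace and $M$ is closed, convex and contains no lines. Suppose that $M$ has the Krein–Milman property, and that each continuous seminorm is bounded on $M$ by a constant plus a maximum of finitely many continuous linear functionals. We prove that the supremum over $K$ of a lower or upper semicontinuous quasiconvex function can then be computed on the extreme rays of $M$, together with half-lines of one common direction issuing from its extreme points. Both conditions on $M$ are necessary if the reduction is to hold on all of its closed convex subsets, even for linear objectives. For separable sets with the Radon–Nikodým property and the same seminorm bound, we characterize the functions that admit the reduction on all closed convex subsets. They include the quasiconvex functions of the first Baire class. A finite dimensional theorem of Flores-Bazán, Flores-Bazán and Vera follows as a special case.

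**Key words** Maximization problem; Quasiconvexity; Extreme ray; Krein–Milman property; Fréchet space.

**Mathematics subject classification 2020** 90C26; 90C48; 46A55; 52A07

## 1 Introduction

On a polytope, a quasiconvex function can be maximized by inspecting the vertices. We determine how far this reduction extends to constraint sets that are both unbounded and infinite dimensional.

Flores-Bazán, Flores-Bazán and Vera [9] treated closed convex sets $K\subseteq\mathbb R^n$. Following [11], they write $K=L+M$, where $L$ is the lineality space and $M=K\cap L^\perp$. Their main theorem [9, Theorem 3.4] states that a quasiconvex $f:K\to\mathbb R$ satisfies

$$\sup_K f=\sup\big\{f(l_0+z):\ z\in \operatorname{ext}M+(\operatorname{extd}M^\infty\cup\{0\})\big\}.\tag{1}$$

It requires their Assumption (A): $f(l+z)\le f(l_0+z)$ for all $l\in L$ and all $z$ as in (1), with one fixed $l_0\in L$. (We include the zero direction in this assumption, as their proof does.)

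In infinite dimensions, various sufficient conditions are known. Klee [13] proved that a locally compact closed convex set without lines is the closed convex hull of its extreme points and extreme rays. Choquet's theory of caps [5], developed further in [2, 20], covers other unbounded sets. Upper semicontinuous quasiconvex functions on compact convex sets are treated in [3], and lower semicontinuous ones, under an integral representation hypothesis, in [19]. Beyond semicontinuity, there are results on compact convex sets for affine [7] and convex [17] functions.

We improve on (1) in three ways.

First, Theorem 3.6 gives a reduction in Fréchet spaces without Assumption (A). The point $l_0$ is replaced by a single direction of $L$, and only those half-lines of $M$ that are faces are used. For semicontinuous quasiconvex $f$, the set $M$ needs no compactness. It needs the Krein–Milman property and a seminorm bound, called (W) below.

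Second, these two conditions are exactly the right ones. They hold for a set if and only if the reduction holds on all its closed convex subsets (Theorem 4.3). Hence Klee's theorem has a converse in reflexive Banach spaces. Moreover, $\mathbb R^n$ and $\mathbb R^{\mathbb N}$ are the only Fréchet spaces in which no restriction on the set is needed. To our knowledge this characterization is new.

Third, for separable sets with (W) and the Radon–Nikodým property, Theorem 4.5 identifies all functions that admit the reduction on every closed convex subset. In $\mathbb R^n$ these are the quasiconvex functions. In general they include the quasiconvex functions of the first Baire class, but not all those of the second.

Section 2 collects the tools and studies the relevant class of functions. Section 3 introduces (W) and proves the reduction. Section 4 contains the converse results.

## 2 Notation and preliminary results

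Unless stated otherwise, $X$ is a real Fréchet space with dual $X^*$, and its topology is given by seminorms $p_1\le p_2\le\cdots$. We put $\sup\emptyset=-\infty$, and abbreviate lower and upper semicontinuous to lsc and usc. A function $f:K\to\mathbb R$ on a convex set is quasiconvex if all the sets $S_a(f)=\{x\in K: f(x)\le a\}$ are convex.

For a nonempty closed convex set $M$, let

$$M^\infty=\{v: M+\mathbb R_+v\subseteq M\},\qquad \operatorname{lin}M=M^\infty\cap(-M^\infty).$$

We call $M$ *line-free* if it contains no line, that is, if $\operatorname{lin}M=\{0\}$. The set of its extreme points is $\operatorname{ext}M$. An *extreme ray* is a closed half-line that is a face of $M$, and $\operatorname{exr}M$ is the union of all extreme rays. The set $\operatorname{extd}M^\infty$ consists of the nonzero $v\in M^\infty$ for which $v=v_1+v_2$ with $v_i\in M^\infty$ forces $v_i\in\mathbb R_+v$. We have

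$$E(M)\doteq\operatorname{ext}M\cup\operatorname{exr}M\ \subseteq\ \operatorname{ext}M+(\operatorname{extd}M^\infty\cup\{0\})\ \subseteq\ M.\tag{2}$$

Indeed, let $e+\mathbb R_+v$ be an extreme ray. Then $e\in\operatorname{ext}M$. If $v=v_1+v_2$ with $v_i\in M^\infty$, then $e+v$ is the midpoint of the points $e+2v_i$, so $v_i\in\mathbb R_+v$.

**Definition 2.1.** *A closed convex set $K$, bounded or not, has*

- (i) *the Krein–Milman property (KMP) if each nonempty bounded closed convex subset of $K$ has an extreme point;*
- (ii) *the Radon–Nikodým property (RNP) if each nonempty bounded $A\subseteq K$ is dentable: for every neighbourhood $V$ of $0$ there is $x\in A$ with $x\notin\overline{\operatorname{conv}}\,(A\setminus(x+V))$.*

We use the following classical results.

- **(F1)** Two disjoint convex subsets of a real vector space are contained, respectively, in two complementary convex sets (Kakutani–Stone; see [12]).
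- **(F2)** A linear subspace of $X^*$ is weak\* closed if its intersection with $\{\psi:|\psi|\le p\}$ is weak\* closed for every continuous seminorm $p$ (Krein–Šmulian; [18, IV.6.4]).
- **(F3)** If $Q\subseteq X$ is compact, then $\overline{\operatorname{conv}}\,Q$ is compact and its extreme points lie in $Q$. It is the set of barycenters of the Borel probability measures on $Q$ (see [15, 18]).
- **(F4)** In a Banach space, weakly compact convex sets have the RNP, and so do all closed convex subsets of a separable dual space. A nonempty bounded closed convex set with the RNP has an extreme point. If it is also separable, each of its points is the barycenter of a Radon probability measure carried by its extreme points (Edgar [8]; see [4] for all these statements).

The next lemma transfers (F4) to Fréchet spaces by a known embedding device; compare [16]. A *convex series* is a sum $\sum_{n\ge0}\lambda_nx_n$ with $(x_n)$ bounded, $\lambda_n\ge0$ and $\sum\lambda_n=1$.

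**Lemma 2.2.** *Let $Q\subseteq X$ be nonempty, bounded, closed and convex.*

- (a) *If $Q$ is compact, it has the RNP.*
- (b) *If $Q$ has the RNP, then $\operatorname{ext}Q\ne\emptyset$. Hence the RNP implies the KMP.*
- (c) *If $Q$ is separable and has the RNP, every point of $Q$ is a convex series $\sum\lambda_nx_n$ in which each $x_n$ lies in the closed convex hull of a compact subset of $\operatorname{ext}Q$.*

*Proof.* Put $\|x\|=\sum_{n\ge1}2^{-n}p_n(x)/(1+\sup_Qp_n)$. Then $Z=\{x:\|x\|<\infty\}$ is a Banach space, continuously embedded in $X$, and $Q$ is bounded and closed in $Z$. For $x,y\in Q$ and every $N$,

$$\|x-y\|\le p_N(x-y)+2^{1-N}.$$

So $X$ and $Z$ induce the same uniform structure on $Q$, and give it the same closed, compact and dentable subsets. Now (a) and (b) follow from (F4). In (c), the representing measure is carried by countably many disjoint compact subsets of $\operatorname{ext}Q$. Take for $\lambda_n$ their masses and for $x_n$ the barycenters of the normalized restrictions. □

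**Definition 2.3.** *A function $f:K\to\mathbb R$ on a closed convex set is compactly quasiconvex if $\sup_{\overline{\operatorname{conv}}\,Q}f=\sup_Qf$ for every nonempty compact $Q\subseteq K$.*

The corresponding property of sets goes back to Fremlin and Pryce [10]. Such a function is quasiconvex. In $\mathbb R^n$ the converse holds, because $\operatorname{conv}Q$ is closed.

**Lemma 2.4.** *If $f$ is compactly quasiconvex, then each $S_a(f)$ contains every convex series of its elements.*

*Proof.* Let $x=\sum\lambda_nx_n$ with $x_n\in S_a(f)$; we may assume $\lambda_0>0$. Since $\sum_{n\ge1}\lambda_n<1$, there are $\gamma_n\in\,]0,1]$ with $\gamma_n\to0$ and $\sum_{n\ge1}\lambda_n/\gamma_n\le1$. The points $y_n=x_0+\gamma_n(x_n-x_0)$ lie in $S_a(f)$ and tend to $x_0$. Thus $Q=\{x_0,y_1,y_2,\dots\}$ is a compact subset of $S_a(f)$, and

$$x=x_0+\sum_{n\ge1}\frac{\lambda_n}{\gamma_n}(y_n-x_0)\in\overline{\operatorname{conv}}\,Q.\qquad\square$$

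The following is a quasiconvex counterpart of Choquet's theorem on affine functions of the first Baire class [15, Chapter 14]; see also [17]. The exhaustion in Step 3 is modelled on Choquet's proof.

**Proposition 2.5.** *Let $K$ be closed and convex, and let $f:K\to\mathbb R$ be quasiconvex. If the restriction of $f$ to each nonempty compact convex subset of $K$ has a point of continuity, then $f$ is compactly quasiconvex. This applies when $f$ is of the first Baire class, in particular when it is lsc or usc.*

*Proof.* The last sentence follows from Baire's theorem on points of continuity. Write $S_a=S_a(f)$.

*Step 1. Let $C\subseteq K$ be compact and convex, with $S_a\cap C$ dense in $C$. Then $S_b$ contains a dense open subset of $C$ for every $b>a$. Hence $S_a\cap C$ is residual in $C$.*

Let $O\ne\emptyset$ be open in $C$. Choose a closed convex neighbourhood $V$ of a point of $O$ such that $C'=C\cap V\subseteq O$. By convexity, $C\cap\operatorname{int}V$ is dense in $C'$, and therefore so is $S_a\cap C'$. At a point of continuity of $f|_{C'}$ we thus have $f\le a$. So $f<b$ on a nonempty open subset of $C'$. Its intersection with $\operatorname{int}V$ is a nonempty open subset of $C$ contained in $O\cap S_b$.

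*Step 2. Each $S_a$ contains every convex series $x=\sum\lambda_nx_n$ of its elements.*

After merging finitely many terms, we may assume $\lambda_0\ge1/2$. The set

$$C=\Big\{x_0+\sum_{n\ge1}t_n\lambda_n(x_n-x_0):\ t\in[0,2]^{\mathbb N}\Big\}$$

is compact, convex and symmetric about $x$. The finitely supported $t$ give a dense subset of $C$ lying in $S_a$; in particular $C\subseteq K$. By Step 1, both $S_a\cap C$ and its reflection in $x$ are residual in $C$, so they meet. Thus $x$ is the midpoint of two points of $S_a$.

*Step 3.* Let $Q\subseteq S_a$ be compact, let $x$ be the barycenter of a probability measure $\mu$ on $Q$, and fix $b>a$. For a nonzero finite positive measure $\nu$ on $Q$, let $r(\nu)$ be the barycenter of $\nu/\nu(Q)$. Call $\nu$ *good* if $r(\nu)\in S_b$.

Every nonzero finite positive measure $\rho$ on $Q$ dominates a good one. To see this, let $T$ be its support and $C=\overline{\operatorname{conv}}\,T$. By Step 1, $S_b$ contains a nonempty open subset $O$ of $C$. Choose a finite convex combination $z=\sum\alpha_it_i\in O$ with $t_i\in T$. Choose a closed convex neighbourhood $V$ of $0$ with $C\cap(z+V)\subseteq O$. Then

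$$\nu=\sum_i\alpha_i\,\frac{\rho|_{t_i+V}}{\rho(t_i+V)}$$

satisfies $r(\nu)\in C\cap(z+V)$, and a small positive multiple of $\nu$ is dominated by $\rho$.

Now choose good measures $\nu_n\le\mu-\sum_{i<n}\nu_i$ successively, each of mass at least half the supremum of the available masses. Stop if the remainder is zero. If the process does not stop, the masses tend to $0$. Then $\mu-\sum\nu_n$ dominates no good measure, and so it is zero. In both cases $x=\sum\nu_n(Q)\,r(\nu_n)$, and Step 2 gives $f(x)\le b$. Let $b\downarrow a$ and use (F3). □

## 3 Maximizing quasiconvex functions on unbounded sets

### 3.1 Decomposition of the constraint set and bounded caps

The following condition on a set $K$ takes the place of finite dimensionality.

**Assumption (W):** For every continuous seminorm $p$ there are $c\ge0$ and a nonempty finite set $\Phi\subseteq X^*$ such that

$$p(x)\le c+\max_{\varphi\in\Phi}|\varphi(x)|\qquad\forall\,x\in K.$$

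It passes to subsets and to translates.

**Example 3.1.**

(a) Bounded sets satisfy (W).

(b) Every closed convex subset of $\mathbb R^n$ or $\mathbb R^{\mathbb N}$ satisfies (W), since each continuous seminorm is controlled by finitely many coordinates. It has the RNP by Lemma 2.2(a).

(c) Let $K$ be closed, convex and weakly locally compact, say with $0\in K$. Then $K_0=\{x\in K:\max_\Phi|\varphi(x)|\le1\}$ is weakly compact for some finite $\Phi$, and

$$x\in\max\Big\{1,\max_\Phi|\varphi(x)|\Big\}\,K_0\qquad\forall\,x\in K.$$

This gives (W). It also shows that bounded closed convex subsets of $K$ are weakly compact, so $K$ has the KMP.

(d) The positive cone of $\ell_1$ has the RNP. It satisfies (W), because the norm agrees on it with a continuous linear functional. It is not weakly locally compact.

We first extend the decomposition used in [9, 11].

**Lemma 3.2.** *Let $K$ be nonempty, closed and convex, and satisfy (W). Then $L=\operatorname{lin}K$ is isomorphic to some $\mathbb R^n$ ($n\geq 0$) or to $\mathbb R^{\mathbb N}$, and $K=L+M$ for a line-free closed convex set $M\subseteq K$.*

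*Proof.* Apply (W) for $p_n$ at $x+tl$, where $x\in K$ and $l\in L$. Divide by $t$ and let $t\to+\infty$. This gives finite sets $\Phi_n\subseteq X^*$ with $p_n\le\max_{\Phi_n}|\varphi|$ on $L$.

Choose $(\psi_i)_{i\in I}$ in $\bigcup_n\Phi_n$ whose restrictions to $L$ form a basis of the span of all the restrictions. Then $I$ is at most countable. The continuous map $\Psi=(\psi_i):X\to\mathbb R^I$ restricts to an isomorphism of $L$ onto $\Psi(L)$. This subspace is complete, hence closed, and it is dense by linear independence. So $\Psi(L)=\mathbb R^I$, and $P=(\Psi|_L)^{-1}\Psi$ is a continuous projection onto $L$. Take $M=K\cap\ker P$. □

A *cap* of a closed convex set $M$ is a closed convex set $H\subseteq M$ such that $M\setminus H$ is convex. Unlike Choquet [5], we do not require compactness.

In normed spaces, part (a) of the next lemma corresponds to the well-positioned sets of [1]. For cones in Banach spaces it is known, through the theorem of [14]; see [6]. The passage from (a) to (b) is Choquet's construction.

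**Lemma 3.3.** *Let $M$ be nonempty, closed, convex and line-free, and satisfy (W).*

- (a) *Every continuous seminorm is majorized on $M$ by a continuous affine function.*
- (b) *Every point of $M$ lies in a bounded cap of $M$.*

*Proof.* (a): Let $B=\{\gamma\in X^*:\sup_M\gamma<+\infty\}$. We claim that the subspace $V=B-B$ equals $X^*$.

If all elements of $B$ vanish at $v$, then $M+\mathbb Rv\subseteq M$, since $M$ is an intersection of closed half-spaces. So $v=0$, and $V$ is weak\* dense.

Fix a continuous seminorm $p$, and take $c$ and $\Phi=-\Phi$ as in (W). Put

$$U=\{\psi\in X^*:|\psi|\le p\},\qquad\Delta=\operatorname{conv}\Phi,\qquad B_c=\{\gamma\in X^*:\sup_M\gamma\le c\}.$$

For $\psi\in U$, the convex set $\{(\psi(x)-\varphi(x)-c)_{\varphi\in\Phi}:x\in M\}$ misses the open positive orthant of $\mathbb R^\Phi$. Separating the two sets gives $\delta\in\Delta$ with $\psi-\delta\in B_c$. If also $\psi\in V$, then $\delta\in V$, because $B_c\subseteq V$. Therefore

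$$U\cap V=U\cap\big((\Delta\cap V)+B_c\big).$$

The set $\Delta\cap V$ is compact, being the intersection of a polytope with a subspace. The sets $B_c$ and $U$ are weak\* closed. Hence $U\cap V$ is weak\* closed. By (F2), $V$ is weak\* closed, and the claim follows.

Now write each $\varphi\in\Phi$ as $\alpha_\varphi-\beta_\varphi$, with $\alpha_\varphi,\beta_\varphi\le r$ on $M$ for some $r\in\mathbb R$. On $M$ we have $|\varphi|\le2r-\alpha_\varphi-\beta_\varphi$, and so $p\le c+\sum_\Phi(2r-\alpha_\varphi-\beta_\varphi)$.

(b): Let $h_n$ be continuous affine functions with $p_n\le h_n$ on $M$. Given $x\in M$, put

$$h=\sum_{n\ge1}\frac{2^{-n}h_n}{1+h_n(x)}:M\to[0,+\infty].$$

This function is lsc and affine, and $h(x)\le1$. So $\{y\in M:h(y)\le1\}$ is a cap containing $x$. On it, $p_n\le2^n(1+h_n(x))$ for every $n$. □

The next lemma is a version of a standard argument for caps and half-spaces; compare [5] and [7, Lemma 1.4].

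**Lemma 3.4.** *Let $H$ be a cap of a line-free closed convex set $M$ in a Hausdorff locally convex space. Then $\operatorname{ext}H\subseteq\operatorname{conv}E(M)$. In particular, $\operatorname{ext}H\ne\emptyset$ implies $\operatorname{ext}M\ne\emptyset$.*

*Proof.* Let $z\in\operatorname{ext}H$. The set $N=\{w:z\pm\varepsilon w\in M\text{ for some }\varepsilon>0\}$ is a linear subspace, and $F=M\cap(z+N)$ is the smallest face of $M$ containing $z$.

Suppose $\dim N\ge2$. Then $M$ contains a planar circle $\Sigma$ centred at $z$. Of two antipodal points of $\Sigma$, at least one lies in $H$, since $M\setminus H$ is convex. At most one does, since $z\in\operatorname{ext}H$. So $\Sigma\cap H$ and its reflection in $z$ split $\Sigma$ into two disjoint nonempty closed sets, which is impossible.

Hence $F$ is a point, a closed segment or a closed half-line. Its end points are extreme in $M$, and in the last case $F$ is an extreme ray. □

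### 3.2 Reduction to extreme points and rays, and existence

For compact $M$, the next proposition gives the known maximum principles for semicontinuous quasiconvex functions; see [3, 19]. Here $M$ need not even be bounded.

**Proposition 3.5.** *Let $M$ be a nonempty closed convex set in a Hausdorff locally convex space. Assume that every nonempty closed convex subset of $M$ has an extreme point, and let $g:M\to\mathbb R$ be quasiconvex.*

- (a) *If $g$ is usc, then for each $x\in M$ there is $y\in E(M)$ with $g(y)\ge g(x)$.*
- (b) *If $g$ is lsc, then $\sup_Mg=\sup_{E(M)}g$.*

*Proof.* The hypothesis implies that $M$ is line-free.

(a): The set $A=\{y\in M:g(y)\ge g(x)\}$ is closed, and $M\setminus A$ is convex. By Zorn's lemma, $x$ lies in a maximal convex subset $H$ of $A$. By maximality, $H$ is closed.

By (F1), there is a convex set $G\supseteq H$ whose complement is convex and contains $M\setminus A$. Then $H\subseteq G\cap M\subseteq A$, so $H=G\cap M$. Thus $H$ is a cap. It has an extreme point $z$, and $z\in\operatorname{conv}E(M)$ by Lemma 3.4. Quasiconvexity gives $y\in E(M)$ with $g(y)\ge g(z)\ge g(x)$.

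(b): Suppose $g(x)>a\doteq\sup_{E(M)}g$. Since $S_a(g)$ is nonempty, closed and convex, some continuous linear functional $\varphi$ satisfies $\varphi<\varphi(x)$ on it. The cap $\{y\in M:\varphi(y)\ge\varphi(x)\}$ misses $S_a(g)$. Yet it has an extreme point, which lies in $\operatorname{conv}E(M)\subseteq S_a(g)$ by Lemma 3.4. This is a contradiction. □

We come to the reduction theorem. Its subspace $L$ may be infinite dimensional. When $K$ itself satisfies (W), Lemma 3.2 supplies the decomposition.

**Theorem 3.6.** *Let $K=L+M$ be closed, where $L$ is a closed subspace of $X$ and $M$ is a nonempty line-free closed convex set satisfying (W). Let $f:K\to\mathbb R$ be quasiconvex. Assume one of the following:*

- (i) *$M$ has the KMP, and $f$ is lsc or usc;*
- (ii) *$M$ is separable and has the RNP, and $f$ is compactly quasiconvex (for instance, of the first Baire class).*

*Then the following assertions hold.*

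- (a) *There is $d\in L$ such that*
$$\sigma\doteq\sup_Kf=\sup\big\{f(y):\ y\in(\operatorname{ext}M+\mathbb R_+d)\cup\operatorname{exr}M\big\}.\tag{3}$$
- (b) *For every $d\in L$ outside an at most countable union of proper closed subspaces of $L$, formula (3) holds for $d$ or for $-d$.*
- (c) *If $f$ is usc, then it has a maximizer on $K$ if and only if its restriction to $(L+\operatorname{ext}M)\cup\operatorname{exr}M$ has one. Every maximizer of the restriction is a maximizer on $K$.*

*Proof.* In both cases $M$ has the KMP and $f$ is compactly quasiconvex, by Lemma 2.2 and Proposition 2.5.

Let $C\subseteq M$ be nonempty, closed and convex. By Lemma 3.3 it has a nonempty bounded cap. This cap has an extreme point by the KMP, so $\operatorname{ext}C\ne\emptyset$ by Lemma 3.4. Thus $M$ satisfies the hypothesis of Proposition 3.5.

*Step 1.* We show that

$$\sup_{z\in M}f(l+z)=\sup_{z\in E(M)}f(l+z)\qquad\forall\,l\in L.\tag{4}$$

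Put $g=f(l+\cdot)$ on $M$. In case (i), apply Proposition 3.5.

In case (ii), we may assume that $a=\sup_{E(M)}g$ is finite. Let $x\in M$, and let $Q$ be a bounded cap containing $x$. Lemma 3.4 gives $\operatorname{ext}Q\subseteq S_a(g)$. Write $x=\sum\lambda_nx_n$ as in Lemma 2.2(c). Compact quasiconvexity gives $x_n\in S_a(g)$, and Lemma 2.4 gives $x\in S_a(g)$.

*Step 2.* Let $e+v$ lie on an extreme ray with end point $e$, and let $l\in L$. Then

$$f(l+e+v)\le\max\{f(2l+e),\,f(e+2v)\}.\tag{5}$$

Together with (4), this yields

$$\sigma=\sup\{f(y):y\in(L+\operatorname{ext}M)\cup\operatorname{exr}M\}.\tag{6}$$

If $f$ is usc, Proposition 3.5(a) and (5) show more: for each $x\in K$, some $y$ in the set of (6) satisfies $f(y)\ge f(x)$. This proves (c).

*Step 3.* If $\sup_{E(M)}f=\sigma$, then every $d\in L$ satisfies (3). Otherwise choose real numbers $\sigma_n\uparrow\sigma$ with $\sup_{E(M)}f\le\sigma_n<\sigma$, and set

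$$L_n=\{d\in L:\ f(e+td)\le\sigma_n\ \ \forall\,e\in\operatorname{ext}M,\ \forall\,t\in\mathbb R\}.$$

This is a linear subspace, since $e+t(d+d')$ is the midpoint of $e+2td$ and $e+2td'$. By (6), $L_n\ne L$.

To see that $L_n$ is closed, let $d\in\overline{L_n}$. Choose $z_k\in L_n$ with $p_k(d-z_k)\le4^{-k}$ for $k\ge1$, and put $z_0=0$. The vectors $d_k=2^k(z_k-z_{k-1})$ lie in $L_n$ and tend to $0$, and

$$e+td=\sum_{k\ge1}2^{-k}(e+td_k).$$

Lemma 2.4 gives $d\in L_n$.

By Baire's theorem, $L\ne\bigcup_nL_n$. For $d$ outside this union, the supremum of $f$ on $\operatorname{ext}M+\mathbb Rd$ exceeds every $\sigma_n$, so it equals $\sigma$. Hence $d$ or $-d$ satisfies (3). This proves (a) and (b). □

**Corollary 3.7.** *Assume the hypotheses of Theorem 3.6.*

- (a) *If $l_0\in L$ satisfies $f(l+z)\le f(l_0+z)$ for all $l\in L$ and $z\in E(M)$, then $\sigma=\sup_{z\in E(M)}f(l_0+z)$. In particular, (1) holds.*
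- (b) *If $L=\{0\}$, and on each extreme ray $f$ is at most its value at the end point, then $\sigma=\sup_{\operatorname{ext}K}f$.*

*Proof.* Use (4) and (2). □

In $\mathbb R^n$, conditions (W) and (ii) hold for every closed convex set and every quasiconvex function. So the corollary contains Theorems 3.4 and 3.11 of [9], with weaker assumptions. In that setting, (4) also follows directly from Klee's representation $M=\operatorname{conv}E(M)$ [13].

**Example 3.8.**

(a) Take $K=\mathbb R\times[0,1]$ and $f(x)=x_1$, as in [9, Example 3.5]. Formula (1) fails for every $l_0$, whereas (3) holds with $d=(1,0)$.

(b) For $K=\{x\in\mathbb R^2:x_2\ge x_1^2\}$, the set inspected in (1) is all of $K$. The set inspected in (3) is the parabola.

(c) When $L=\{0\}$, no extreme point and no closed tail of an extreme ray can be deleted from (3). The function equal to $1$ on such a set and $0$ elsewhere is usc and quasiconvex.

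(d) Theorem 3.6(c) fails for lsc functions. On $K=\{x\in\ell_1:x\ge0,\ \sum x_n=1\}$, the function $f(x)=\sup\{1-1/n:x_n>0\}$ is lsc and quasiconvex. It attains its maximum $1$, but not at an extreme point.

## 4 Necessity of the assumptions

We now show that every failure of (W) produces a closed convex subset on which (1) and (3) have nothing to inspect. The inductive choice of functionals is inspired by Mazur's construction of basic sequences.

**Theorem 4.1.** *Let $K\subseteq X$ be a closed convex set that does not satisfy (W). Then $K$ contains a nonempty closed convex set with no half-lines and no extreme points.*

*Proof.* We may assume $0\in K$. Let $p$ be a continuous seminorm for which (W) fails, and put

$$A_k=\{u\in X:\ p(u)=1,\ 2^ku\in K\},\qquad k\ge1.$$

Given a nonempty finite set $\Phi\subseteq X^*$ and $N\ge2^k$, there is $x\in K$ with $p(x)>N+N\max_\Phi|\varphi(x)|$. Then $u=x/p(x)$ lies in $A_k$, and $\max_\Phi|\varphi(u)|<1/N$. So $0$ is in the weak closure of $A_k$. Since closed convex sets are weakly closed,

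$$0\in\overline{\operatorname{conv}}\,(A_k\cap V)\quad\text{for every weak neighbourhood }V\text{ of }0.\tag{7}$$

*Construction.* Start with $\Phi_0=\emptyset$. Given a finite set $\Phi_{k-1}\subseteq X^*$, use (7) to choose a finite set $F_k\subseteq A_k$ and a point $w_k\in P_k\doteq\operatorname{conv}F_k$ with

$$p_k(w_k)\le2^{-k},\qquad|\varphi|\le2^{-k}\ \text{ on }P_k\quad\forall\,\varphi\in\Phi_{k-1}.\tag{8}$$

The set $T_k=P_1+\dots+P_k$ is compact. By the Hahn–Banach theorem and compactness, there is a finite set $\Phi_k\supseteq\Phi_{k-1}$ with the following property. For each $j\le k$ and $z\in T_k-T_k$, some $\varphi\in\Phi_k$ satisfies

$$|\varphi|\le p_j\qquad\text{and}\qquad p_j(z)\le\varphi(z)+2^{-k}.\tag{9}$$

This completes the induction. Define

$$C=\Big\{\sum_{k\ge1}y_k:\ y_k\in P_k\text{ for all }k,\text{ and the series converges in }X\Big\}.$$

The set $C$ is convex, and it contains $\sum w_k$ by (8). Each partial sum $\sum_{i\le k}2^{-i}(2^iy_i)$ is a convex combination of $0$ and the points $2^iy_i\in K$. Hence $C\subseteq K$.

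*Two estimates.* Let $x,x'\in C$, and let $s_k,s_k'$ be the partial sums of series representing them. By (8),

$$|\varphi(x-s_k)|\le\sum_{m>k}2^{-m}=2^{-k}\qquad\forall\,\varphi\in\Phi_k,\tag{10}$$

and likewise for $x'$. Combining this with (9), for each $j\le k$ we find $\varphi\in\Phi_k$ such that

$$p_j(s_k-s_k')\le\varphi(x-x')+3\cdot2^{-k}\le p_j(x-x')+3\cdot2^{-k}.\tag{11}$$

*$C$ is closed.* Let $x^n=\sum_ky_k^n\in C$ converge to $x$. The sets $P_k$ are compact, so after passing to a diagonal subsequence we have $y_k^n\to y_k\in P_k$ for every $k$. Put $s_k^n=\sum_{i\le k}y_i^n$ and $s_k=\sum_{i\le k}y_i$. Apply (11) to $x^n$ and $x^m$, and let $m\to\infty$. This gives

$$p_j(s_k^n-s_k)\le p_j(x^n-x)+3\cdot2^{-k}\qquad(j\le k).$$

Since $s_k^n\to x^n$ as $k\to\infty$, we obtain

$$\limsup_{k\to\infty}p_j(s_k-x)\le2\,p_j(x^n-x)\qquad\forall\,j,n.$$

Letting $n\to\infty$ shows that $s_k\to x$. So $x\in C$.

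*$C$ contains no half-line.* Suppose $x+\mathbb R_+v\subseteq C$. By (10) and the compactness of $T_k$, each $\varphi\in\Phi_k$ is bounded on $C$. Hence $\varphi(v)=0$. The first inequality in (11), with $x'=x+v$, becomes $p_j(s_k-s_k')\le3\cdot2^{-k}$. Letting $k\to\infty$ gives $p_j(v)=0$ for all $j$, so $v=0$.

*$C$ has no extreme point.* Let $x=\sum y_k\in C$. Then $y_k\to0$, so $p(y_k)<1$ for some $k$. The extreme points of $P_k$ belong to $F_k$, where $p=1$. Thus $y_k\pm w\in P_k$ for some $w\ne0$, and $x\pm w\in C$. □

**Example 4.2.** In the positive cone of $\ell_2$, a set of this kind is

$$C=\Big\{x\in\ell_2:\ x\ge0,\ \sum_{2^k\le n<2^{k+1}}x_n=1\ \ \forall\,k\ge0\Big\}.$$

So (1) does not extend to Hilbert spaces as it stands, even for linear $f$.

The characterization of the constraint sets follows.

**Theorem 4.3.** *For a nonempty closed convex set $K\subseteq X$, the following are equivalent:*

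- (a) *$K$ satisfies (W) and has the KMP;*
- (b) *every nonempty closed convex $C\subseteq K$ can be written as $\operatorname{lin}C+M$, with $M$ closed, convex and line-free, so that each lsc or usc quasiconvex $f:C\to\mathbb R$ satisfies (3) on $C$ for some $d\in\operatorname{lin}C$;*
- (c) *$C=\overline{\operatorname{conv}}\,E(C)$ for every nonempty line-free closed convex $C\subseteq K$;*
- (d) *formula (1), with $M=C$ and $l_0=0$, holds on every nonempty line-free closed convex $C\subseteq K$ for every $f\in X^*$;*
- (e) *every nonempty closed convex subset of $K$ that contains no half-line has an extreme point.*

*Proof.* $(a)\Rightarrow(b)$: Both properties pass to closed convex subsets. Apply Lemma 3.2 and Theorem 3.6.

$(b)\Rightarrow(c)$: Here $M=C$ and $d=0$. So every $f\in X^*$ has the same supremum on $C$ and on $E(C)$. Apply the separation theorem.

$(c)\Rightarrow(d)$: Use (2).

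$(d)\Rightarrow(e)$: Take $f=0$.

$(e)\Rightarrow(a)$: Bounded sets contain no half-lines, so $K$ has the KMP. Theorem 4.1 gives (W). □

These assertions concern all closed convex subsets of $K$. We do not claim that (W) is necessary for (3) to hold on the single set $K$.

**Corollary 4.4.**

- (a) *If $X$ is a reflexive Banach space, the assertions of Theorem 4.3 hold if and only if $K$ is weakly locally compact.*
- (b) *They hold for $K=X$ if and only if the Fréchet space $X$ is isomorphic to some $\mathbb R^n$ or to $\mathbb R^{\mathbb N}$.*

*Proof.* (a): Sufficiency is Example 3.1(c). Conversely, let $\Phi$ be given by (W) for the norm, and let $x_0\in K$. The weak neighbourhood $\{x\in K:\max_\Phi|\varphi(x-x_0)|\le1\}$ of $x_0$ in $K$ is bounded, closed and convex. Hence it is weakly compact.

(b): Use Example 3.1(b) and Lemma 3.2. □

On the sets covered by case (ii) of Theorem 3.6, the hypothesis on the function is exact as well.

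**Theorem 4.5.** *Let $K\subseteq X$ be a nonempty separable closed convex set with (W) and the RNP. For an arbitrary function $f:K\to\mathbb R$, the following are equivalent:*

- (a) *$f$ is compactly quasiconvex;*
- (b) *on every nonempty closed convex $C\subseteq K$, decomposed as in Lemma 3.2, $f$ satisfies (3) for some $d\in\operatorname{lin}C$;*
- (c) *$\sup_Cf=\sup_{\operatorname{ext}C}f$ for every nonempty compact convex $C\subseteq K$.*

*Proof.* $(a)\Rightarrow(b)$: This is case (ii) of Theorem 3.6.

$(b)\Rightarrow(c)$: A compact set contains no half-line.

$(c)\Rightarrow(a)$: Let $Q\subseteq K$ be nonempty and compact. By (F3), $C=\overline{\operatorname{conv}}\,Q$ is compact and $\operatorname{ext}C\subseteq Q$. Hence $\sup_Cf=\sup_Qf$. □

By Proposition 2.5, these assertions hold for every quasiconvex function of the first Baire class. An example of Choquet [15, Chapter 14] shows that the second class is too large.

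**Example 4.6.** Identify each probability measure on $[0,1]$ with its sequence of moments. This gives a compact convex set $K\subseteq\mathbb R^{\mathbb N}$, whose extreme points are the Dirac measures. Let $f(\mu)$ be the mass of the non-atomic part of $\mu$. Then $f$ is affine and of the second Baire class. It vanishes on $\operatorname{ext}K$ and equals $1$ at Lebesgue measure, so (3) fails.

We do not know whether case (i) of Theorem 3.6, which assumes neither separability nor the RNP, extends to quasiconvex functions of the first Baire class.

## References

[1] S. Adly, E. Ernst, M. Théra, Well-positioned closed convex sets and well-positioned closed convex functions, *J. Global Optim.*, **29** (2004), 337–351.

[2] L. Asimow, Extremal structure of well-capped convex sets, *Trans. Amer. Math. Soc.*, **138** (1969), 363–375.

[3] I. Ball, Bauer's maximum principle for quasiconvex functions, preprint, 2023.

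[4] R. D. Bourgin, *Geometric Aspects of Convex Sets with the Radon–Nikodým Property*, Lecture Notes in Math. 993, Springer, Berlin, 1983.

[5] G. Choquet, *Lectures on Analysis*, Vol. II, Benjamin, New York, 1969.

[6] A. Daniilidis, Arrow–Barankin–Blackwell theorems and related results in cone duality: a survey, in *Optimization*, Lecture Notes in Econom. and Math. Systems 481, Springer, Berlin, 2000, 119–131.

[7] P. Dostál, J. Spurný, The minimum principle for affine functions with the point of continuity property and isomorphisms of spaces of continuous affine functions, arXiv:1801.07940.

[8] G. A. Edgar, A noncompact Choquet theorem, *Proc. Amer. Math. Soc.*, **49** (1975), 354–358.

[9] F. Flores-Bazán, F. Flores-Bazán, C. Vera, Maximizing and minimizing quasiconvex functions: related properties, existence and optimality conditions via radial epiderivatives, *J. Global Optim.*, **63** (2015), 99–123.

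[10] D. H. Fremlin, J. D. Pryce, Semiextremal sets and measure representation, *Proc. London Math. Soc.* (3), **29** (1974), 502–520.

[11] W. M. Hirsch, A. J. Hoffman, Extreme varieties, concave functions, and the fixed charge problem, *Comm. Pure Appl. Math.*, **14** (1961), 355–369.

[12] R. B. Holmes, *Geometric Functional Analysis and its Applications*, Springer, New York, 1975.

[13] V. L. Klee, Extremal structure of convex sets, *Arch. Math.*, **8** (1957), 234–240.

[14] B.-L. Lin, P.-K. Lin, S. L. Troyanski, Characterizations of denting points, *Proc. Amer. Math. Soc.*, **102** (1988), 526–528.

[15] R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed., Lecture Notes in Math. 1757, Springer, Berlin, 2001.

[16] E. Saab, On the Radon–Nikodym property in a class of locally convex spaces, *Pacific J. Math.*, **75** (1978), 281–291.

[17] J. Saint Raymond, Fonctions convexes de première classe, *Math. Scand.*, **54** (1984), 121–129.

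[18] H. H. Schaefer, *Topological Vector Spaces*, Springer, New York, 1971.

[19] J. Stenger, F. Gamboa, M. Keller, Optimization of quasi-convex function over product measure sets, arXiv:1907.07934.

[20] E. G. F. Thomas, Integral representations in conuclear cones, *J. Convex Anal.*, **1** (1994), 225–258.
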